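# Higher-order Accuracy of Semiparametric Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Higher-order expansions allow efficient estimation under weak smoothness conditions, and they have also been proposed as a route to more accurate confidence intervals. We determine how accurate such intervals can be and what accuracy costs in length. The target is any smooth, non-affine integral functional of an $s$-smooth conditional probability in $d$ dimensions, such as an average treatment effect. The covariate density need not be smooth. We show that coverage error $O(n^{-a})$ in each tail and relative excess length $O(n^{-b})$, with $b\le a$, are jointly attainable if $a+1/2<(2s/d)(1-b)$. No procedure attains them if the inequality is reversed. The known efficiency threshold $s>d/4$ is therefore the first of a sequence: coverage error $n^{-j/2}$ has threshold $(j+1)d/4$. The shortest honest equal-tailed interval exceeds the efficient length by the fraction $n^{-(4s-d)/(4s+2d)+o(1)}$. The upper bounds follow from an iterated bootstrap, which we prove accurate to any prescribed order with $n^{\kappa}$ nuisance parameters, for every $\kappa<1$.

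## 1 Introduction

### 1.1 Motivation

In a regular parametric model, accuracy is cheap. The tail probabilities of a Wald interval are typically wrong by $n^{-1/2}$. Resampling reduces this error to any desired power of $n$, and the length remains efficient up to a relative error of order $1/n$.

In a nonparametric model, most parameters of interest have no second-order gradient. Carone, Díaz and van der Laan (2014) built targeted estimators from approximate gradients and put forward three benefits:

1. efficiency holds under weaker conditions;
2. a bootstrap of the higher-order expansion may give better confidence intervals (their Section 4.2);
3. the additional correction should do no harm.

The limits of the first benefit are well understood in Hölder models. The other two concern terms that vanish in the limit, so first-order theory cannot assess them.

This leaves two questions. How small can the coverage error of a root-$n$ interval be, uniformly over a nonparametric model? How much length must be given up to obtain that accuracy?

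### 1.2 Review of related work

Pfanzagl (1985) developed a second-order theory of tests and confidence bounds for parameters that have a second-order gradient. For parameters that do not, Robins et al. (2008) introduced higher-order influence functions of approximating parameters. Robins et al. (2009) showed that root-$n$ estimation of a counterfactual mean requires average smoothness at least $d/4$. Liu et al. (2017) obtained efficiency above this threshold without smoothness of the covariate density. These results describe the leading term.

Refinements are known for particular procedures. Nishiyama and Robinson (2000, 2005) and Cattaneo et al. (2024) studied Edgeworth expansions for density-weighted average derivatives. Cheng and Kosorok (2008) treated the profile sampler. Li and Wu (2026) studied resampling when the second-order remainder contributes to the variance. Worst-case coverage error was used as a criterion by Hall and Jing (1995) in finite-dimensional problems, and by Calonico, Cattaneo and Farrell (2022) for Wald-type local polynomial intervals.

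For point estimation, Dalalyan, Golubev and Tsybakov (2006) found the second-order minimax risk in a shift model. Closest in spirit to our lower bound, Escanciano and Terschuur (2026) determined the least variance of a second-order orthogonal moment. They showed that it is infinite for pointwise curvature with continuous covariates, and described the bias–variance trade-off among pairwise corrections. We are not aware of an earlier result giving the optimal coverage error, or its cost in length, over all intervals for these parameters.

We use several existing ideas. Bootstrap iteration is due to Hall (1986), Beran (1987) and Hall and Martin (1988). Koltchinskii (2020) used it for bias reduction in high dimensions. Adding a little noise to avoid lattice effects is also known (e.g., Lahiri, 1993). Our lower bounds use mixtures of signed bumps (Birgé and Massart, 1995; Robins et al., 2009), a Bayes loss combining length and coverage (Joshi, 1969), and a universal least favorable submodel (van der Laan and Gruber, 2016).

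### 1.3 Contributions and outline

Section 2 gives the attainable exponents of coverage error and excess length, apart from their boundary. It also gives the optimal length of honest intervals, and the accuracy thresholds for a counterfactual mean whose two nuisance functions differ in smoothness.

Sections 3 and 4 construct the intervals. The main step shows that a bootstrap coverage error is locally close to a polynomial of bounded degree in the underlying distribution. A small polynomial has small derivatives in any dimension, and this makes each round of calibration a contraction.

Section 5 develops the lower bounds. A nearly efficient interval must almost coincide with a parametric one, and so cannot react to small rough perturbations that move the target. Section 6 concludes, and the Appendix contains all proofs.

## 2 Overview of the main results

### 2.1 Model and target parameter

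We observe $n$ independent copies of $O=(W,Z)\sim P$, with empirical distribution $P_n$. Here $W\in[0,1]^d$, and $Z$ is a categorical variable coded as a standard basis vector of $\mathbb R^r$. Write $Pf=\int f\,dP$ and $m(w)=E_P(Z\mid W=w)$.

Let $\phi$ be infinitely differentiable on $(0,\infty)^r$ and not affine on the probability simplex. The target and its canonical gradient are
$$\Psi(P)=E_P\,\phi(m(W)),\qquad D(P)(o)=\phi(m(w))+\nabla\phi(m(w))^\top(z-m(w))-\Psi(P).$$
The efficiency bound is $\sigma^2(P)=P\,D(P)^2$. With binary treatment and outcome, examples include the average treatment effect, the mean squared conditional effect, the expected conditional covariance and the conditional mutual information.

The model $\mathcal M_s$, for $s>0$, consists of all $P$ such that

1. $W$ has a Lebesgue density with values in $[1/B,B]$;
2. each coordinate of $m$ is at least $1/B$ and has Hölder norm of order $s$ at most $B$;
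3. $\sigma(P)\ge 1/B$.

The constant $B$ is fixed and sufficiently large, depending only on $\phi$; see Section 5.2. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 2.2 Accuracy and efficiency of an interval

Fix $\alpha\in(0,1/2)$ and let $z_*=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. An interval $[L,U]$, with $L\le U$, may depend on the data and on independent randomization. Its tail probabilities are
$$t^-(P)=\Pr{}_P\{L>\Psi(P)\},\qquad t^+(P)=\Pr{}_P\{U<\Psi(P)\}.$$
Its coverage error and relative excess length are
$$\delta_n=\sup_P\max_{\pm}|t^\pm(P)-\alpha|,\qquad \Delta_n=\sup_P\frac{\sqrt n\,E_P(U-L)}{2z_*\sigma(P)}-1,$$
with suprema over the model. We call $(a,b)$ *attainable* if some sequence of intervals satisfies $\delta_n\le Cn^{-a}$ and $\Delta_n\le Cn^{-b}$.

We take $b\le a$, since undercoverage of order $n^{-a}$ can itself save relative length of that order. The case $b=0$ asks only for length $O(n^{-1/2})$.

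### 2.3 The attainable region

**Theorem 1.** *Let $a>0$ and $0\le b\le a$. In $\mathcal M_s$, the pair $(a,b)$ is attainable if*
$$a+\frac12<\frac{2s}{d}\,(1-b),\tag{2.1}$$
*and it is not attainable if the reverse strict inequality holds.*

Each requirement below can therefore be met when $s$ is above the stated threshold, and cannot be met when $s$ is below it.

| Coverage error | Relative excess length | Threshold for $s$ |
|---|---|---|
| $o(n^{-1/2})$ | $o(1)$ | $d/2$ |
| $O(n^{-j/2})$, $j\ge1$ | $o(1)$ | $(j+1)d/4$ |
| $o(n^{-1/2})$ | $o(n^{-1/2})$ | $d$ |

For $d/4<s<d/2$, efficient intervals exist, but no root-$n$ interval is as accurate as a parametric Wald interval. At the other extreme, accuracy improves without limit as $s$ grows.

Call an interval *honest* if $t^-(P)\le\alpha$ and $t^+(P)\le\alpha$ throughout the model. Let $\Delta_n^*$ be the infimum of $\Delta_n$ over honest intervals.

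**Theorem 2.** *If $s>d/4$, then in $\mathcal M_s$,*
$$\Delta_n^*=n^{-\frac{4s-d}{4s+2d}+o(1)}.$$

This excess length corresponds to $n^{3d/(4s+2d)+o(1)}$ additional observations.

The lower bounds in both theorems use the length only at distributions under which $W$ and $Z$ are independent. Protection against rough nuisance functions must therefore be paid for even when those functions are constant. No data-adaptive choice of bandwidth avoids this cost.

### 2.4 Example: a counterfactual mean

For binary $A$ and $Y$, put $Z=(1-A,\,A(1-Y),\,AY)$ and $\phi(m)=m_3/(m_2+m_3)$. Then $\Psi(P)=E_P\bar Q(W)$, where $\bar Q(w)=E_P(Y\mid A=1,W=w)$. Write $\bar g(w)=P(A=1\mid W=w)$.

For $B>2$, let $\mathcal M_{s_1,s_2}$ be the model in which condition 1 holds and $\bar g,\bar Q$ take values in $[1/B,1-1/B]$, with Hölder norms of orders $s_1,s_2>0$ at most $B$.

**Theorem 3.** *Let $a>0$ and consider $\mathcal M_{s_1,s_2}$.*

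*(a) If $a+1/2<(s_1+s_2)/d$, some sequence of intervals has $\delta_n=O(n^{-a})$ and $\Delta_n\to0$.*

*(b) If $a+1/2>(s_1+s_2)/d$, no sequence has $\delta_n=O(n^{-a})$ and $\Delta_n=O(1)$.*

Letting $a$ decrease to zero recovers the familiar threshold $s_1+s_2=d/2$.

## 3 Analytic basis for higher-order accuracy

### 3.1 Cellwise parameters

Fix $\kappa\in(0,1)$ and partition $[0,1]^d$ into $k\asymp n^\kappa$ cubes $I$ of side $h=k^{-1/d}$. Put
$$\rho=\sqrt{k/n}.$$
Let $x(w)\in[0,1]^d$ be the rescaled position of $w$ within its cube. For a signed measure $\nu$, define the cell moments
$$\mu_I^p(\nu)=\Big(k\int 1\{w\in I\}\,x(w)^\lambda z_j\,d\nu\Big)_{|\lambda|\le p,\ j\le r}.$$
Let $\mu^p(\nu)$ be the array of these moments over all cells, and let $|\nu|_p$ be its largest absolute entry.

A *cellwise parameter* has the form
$$\Psi_k(P)=\frac1k\sum_I F(\mu_I(P)),\qquad \mu_I=\mu_I^{p_0},$$
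where $p_0$ and $F$ are fixed, and $F$ and each of its derivatives are bounded. With $\delta_o$ a point mass, its first two gradients are
$$D_k^{(1)}(P)(o)=\frac1k\sum_I\nabla F(\mu_I(P))^\top\mu_I(\delta_o-P),$$
$$D_k^{(2)}(P)(o,o')=\frac1k\sum_I\mu_I(\delta_o-P)^\top\nabla^2F(\mu_I(P))\,\mu_I(\delta_{o'}-P).$$
For every probability measure, these are bounded by $C$ and $Ck$ respectively. Write
$$\sigma_k^2(P)=P\,D_k^{(1)}(P)^2,\qquad S=\sqrt n\,P_nD_k^{(1)}(P).$$
For fixed smooth functions $F_1,F_2$, we have
$$\sigma_k^2=\frac1k\sum_IF_2(\mu_I^{2p_0})-\Big(\frac1k\sum_IF_1(\mu_I)\Big)^2.\tag{3.1}$$

### 3.2 Approximating the target

Let $\Pi$ be the projection in $L^2(P)$ onto functions of $w$ that are polynomials of degree at most $\ell=\lceil s\rceil$ on each cube. Put $m_k=\Pi Z$, and let $\bar m$ be the cellwise mean of $Z$. Let $\phi_N(\cdot\,;\bar m)$ be the Taylor polynomial of $\phi$ at $\bar m$ of degree $N$, where $N\min(s,1)\ge2s$. Set
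$$\Psi_k(P)=P\,\phi_N(m_k;\bar m).\tag{3.2}$$
In $\mathcal M_{s_1,s_2}$, take $\ell=\lceil\max(s_1,s_2)\rceil$, let $\bar Q_k$ be the corresponding least squares fit of $Y$ among the treated, and set
$$\Psi_k(P)=P\bar Q_k.\tag{3.3}$$

Each formula averages a fixed function of finitely many cell moments. That function is smooth near a compact set containing all moment vectors arising in the model. We multiply it by a smooth cutoff equal to one near this set, and so obtain a cellwise parameter.

**Lemma 1.** *(a) For (3.2), $|\Psi_k-\Psi|+|\sigma_k-\sigma|=O(h^{2s})$ uniformly on $\mathcal M_s$.*

*(b) For (3.3), $|\Psi_k-\Psi|=O(h^{s_1+s_2})$ and $|\sigma_k-\sigma|=o(1)$ uniformly on $\mathcal M_{s_1,s_2}$.*

### 3.3 Tame functionals

Resampling evaluates functionals at discrete distributions, so we need classes that contain them. For $p\ge2p_0$, let $\mathcal P_p(\epsilon)$ be the set of probability measures $P$ such that $\sigma_k(P)\ge\epsilon$ and $\mu^p(P)$ is the moment array of some density with values in $[\epsilon,1/\epsilon]$. Densities are taken with respect to Lebesgue measure times counting measure. These sets decrease as $p$ increases.

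A *functional* is a complex-valued function of probability measures, depending on $n$ and bounded by a power of $n$. For a sequence $u_n\ge n^{-C}$, we use the following notation.

- We write $f\prec u_n$, or $f=O_\prec(u_n)$, if for all $\epsilon,\eta>0$ there is $p$ such that $|f|\le n^\eta u_n$ on $\mathcal P_p(\epsilon)$ for all large $n$.
- For a random variable depending on $P$ and a sample from $P$, we write $X\prec u_n$ if $\|X\|_j=(E_P|X|^j)^{1/j}\prec u_n$ for every $j$.
- We call $f$ *negligible* if $f\prec n^{-K}$ for every $K$.

**Definition.** A functional $f$ is *tame* if, for all $\epsilon,\eta,K>0$, there is $p$ with the following property. For all large $n$ and every $P\in\mathcal P_p(\epsilon)$, the functional $f$ is within $n^{-K}$ of a polynomial of degree at most $p$ in $\mu^p$, throughout the set of probability measures
$$\mathcal N(P)=\{P':|P'-P|_p\le n^{-\eta}\}.$$

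These properties persist when $p$ is increased. For a family of functionals, they are always understood to hold uniformly.

Let $P_n'$ be $P_n$ with one observation replaced by an independent copy. Define the bias operator
$$\mathcal Bf(P)=E_Pf(P_n)-f(P).$$

**Lemma 2.** *(a) Sums of polynomially many, and products of boundedly many, members of a tame family are tame. So is a functional that, for every $K$, is within $O_\prec(n^{-K})$ of a tame one.*

*(b) If $f$ is tame and $f\prec u_n$, then*
$$f(P_n)-f(P)\prec\rho u_n,\qquad f(P_n)-f(P_n')\prec\rho^2u_n,\qquad \mathcal Bf\prec\rho^2u_n.$$

*(c) Let $f\prec1$ be tame, and let $G_n(f)$ be a functional. Suppose that, for each $\epsilon$, every derivative of $G_n$ of positive order is bounded uniformly in $n$ on a convex set containing $f(\mathcal P_{2p_0}(\epsilon))$. Then $G_n(f)$ is tame.*

**Lemma 3.** *For tame $f$, put $\mathcal E_tf(P)=E_P[f(P_n)e^{\mathrm itS}]$. This family is tame for $|t|\le\log n$ and negligible for $\log n\le|t|\le\sqrt n/\log n$. In particular, $\mathcal Bf=\mathcal E_0f-f$ is tame.*

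## 4 Inference using the iterated bootstrap

### 4.1 Constructing the interval

Fix $K\ge1$, a number $\gamma\in(0,(1-\kappa)/4)$, and an integer $J\ge K/\gamma$. Put $\tau=n^\gamma\rho$, so that $\tau\le n^{-\gamma}$ for large $n$. Let $\xi$ be an independent standard normal variable.

We first reduce the bias of the plug-in estimator:
$$\Psi^*=\sum_{j=0}^J(-\mathcal B)^j\Psi_k,\qquad \psi_n=\Psi^*(P_n),\qquad T=\sqrt n\,\{\psi_n-\Psi_k(P)\}.$$

We then calibrate critical values. For a real functional $q$, let
$$\mathcal Cq(P)=\Pr{}_P\{T+\tau\xi\le q(P_n)\}.$$
With $\alpha_+=1-\alpha$ and $\alpha_-=\alpha$, define
$$q_0^\pm=\pm z_*\sigma_k,\qquad q_{j+1}^\pm=q_j^\pm-\frac{\sigma_k}{\Phi'(z_*)}\,(\mathcal Cq_j^\pm-\alpha_\pm).\tag{4.1}$$
The endpoints are
$$L=\psi_n+\frac{\tau\xi-q_J^+(P_n)}{\sqrt n},\qquad U=\psi_n+\frac{\tau\xi-q_J^-(P_n)}{\sqrt n},$$
exchanged if they are out of order. At $P_n$, the operators $\mathcal B$ and $\mathcal C$ are ordinary bootstrap expectations. The procedure thus uses a fixed number of nested levels of resampling.

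### 4.2 Accuracy and length

**Theorem 4.** *Let $\Psi_k$ be any cellwise parameter and let $\epsilon>0$. Uniformly over $|y|\le n^{-\gamma}$, and over $P$ with density in $[\epsilon,1/\epsilon]$ and $\sigma_k(P)\ge\epsilon$,*
$$\Pr{}_P\{L>\Psi_k(P)+y/\sqrt n\}=\alpha-y\{\Phi'(z_*)/\sigma_k(P)+o(1)\}+O(n^{-K}),$$
$$\Pr{}_P\{U<\Psi_k(P)+y/\sqrt n\}=\alpha+y\{\Phi'(z_*)/\sigma_k(P)+o(1)\}+O(n^{-K}),$$
$$\sqrt n\,E_P(U-L)=2z_*\sigma_k(P)+O(n^{3\gamma}k/n).$$

Taking $y=\sqrt n(\Psi-\Psi_k)$ explains (2.1). The coverage error is of order at most $\sqrt n\,k^{-2s/d}$, while the excess length is essentially $k/n$.

The proof uses two lemmas. The first identifies the second-order term of the estimator.

**Lemma 4.** *Let $R_2=n^{-3/2}\sum_{i<j}D_k^{(2)}(P)(O_i,O_j)$. Then $\Psi^*$ is tame, $R_2\prec\rho$, and $T=S+R_2+O_\prec(\rho^2)$.*

The second replaces the indicator in a coverage probability by the function
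$$H(y)=\frac12+\frac1{2\pi}\int_{|t|\le\log n}\frac{\sin ty}{t}\,e^{-\tau^2t^2/2}\,dt,$$
whose $j$th derivative is $O(\log^jn)$ for $j\ge1$.

**Lemma 5.** *If $q\prec1$ is real and tame, then $\mathcal Cq-E_PH(q(P_n)-T)$ is negligible, and $\mathcal Cq$ is tame.*

## 5 Limits on arbitrary procedures

### 5.1 Sensitivity of a tail probability

Consider a submodel $\{P_\theta:|\theta-\theta_0|\le\theta_1\}$ with $\Psi(P_\theta)=\theta$. Give $\theta$ the prior density on this range
$$\varpi(\theta)\propto\exp\{-(\theta-\theta_0)^2\log^2n\}.$$
Let $\mathbb P$ and $\mathbb E$ refer to the joint law of $\theta$, the sample and the randomization.

The next lemma shows that a small displacement of the target changes a tail probability in proportion.

**Lemma 6.** *Suppose the first two $\theta$-derivatives of the log-density are bounded. Suppose also that $t^\pm(P_\theta)\le\alpha+o(1)$ and $E_\theta(U-L)=O(n^{-1/2})$, uniformly in $\theta$. Then, for large $n$ and all $0<\beta\le n^{-1/2}$,*
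$$\mathbb P(\theta\le U<\theta+\beta)\ge c\sqrt n\,\beta.$$
*The conclusion is uniform over submodels obeying the same bounds.*

### 5.2 Stability of nearly efficient intervals

Since $\phi$ is not affine, its second derivative in some direction $e$, with $\sum_je_j=0$, is nonzero on an open subset of the simplex. Its first derivative in that direction is nonzero at some point $m_0$ of this set.

Put $\Sigma(m)=\operatorname{diag}(m)-mm^\top$ and $\theta_0=\phi(m_0)$. For small $\theta_1$, let $m_\theta$ solve
$$\dot m_\theta=\frac{\Sigma(m_\theta)\nabla\phi(m_\theta)}{\sigma_\theta^2},\qquad \sigma_\theta^2=\nabla\phi(m_\theta)^\top\Sigma(m_\theta)\nabla\phi(m_\theta),\qquad m_{\theta_0}=m_0.$$
Under $P_\theta$, let $W$ be uniform and let $Z$ be independent of $W$ with mean $m_\theta$. Then $\Psi(P_\theta)=\theta$, $\sigma(P_\theta)=\sigma_\theta>0$, and the Fisher information is $\sigma_\theta^{-2}$. We take $B$ large enough that this family satisfies the model constraints with strict inequalities.

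Let $\hat\theta$ be a maximum likelihood estimator based on $Z_1,\dots,Z_n$, and put $\hat\sigma=\sigma_{\hat\theta}$. Define
$$\tilde L=\frac{\sqrt n(L-\hat\theta)}{\hat\sigma},\qquad \tilde U=\frac{\sqrt n(U-\hat\theta)}{\hat\sigma},\qquad \Xi=\min\{1,\ |\tilde L+z_*|+|\tilde U-z_*|\}.$$
Let $\bar t^\pm$ be the prior averages of $t^\pm(P_\theta)$, and let
$$\bar\Delta=\mathbb E\big[\sqrt n(U-L)/(2z_*\sigma_\theta)\big]-1\le\Delta_n.$$

**Lemma 7.** *There is an event $\mathcal G$, determined by $Z_1,\dots,Z_n$, with $\mathbb P(\mathcal G^c)\le Ce^{-c\log^2n}$, on which the posterior density of $\sqrt n(\theta-\hat\theta)/\hat\sigma$ is at most $C$. Moreover, for large $n$, every interval satisfies*
$$c\,\mathbb E\,\Xi^2\le2z_*\bar\Delta+\frac{\bar t^-+\bar t^+-2\alpha}{\Phi'(z_*)}+\frac{\log^Cn}{n}.\tag{5.1}$$

## 6 Concluding remarks

Higher-order corrections can improve coverage, to an extent fixed by smoothness, and the improvement always costs length. An approximate second-order gradient of rank about $k$ has representation error $k^{-2s/d}$ and relative variance $k/n$. Theorem 1 shows that, at the level of exponents, this trade-off binds every confidence procedure.

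Several questions remain. We have not settled equality in (2.1), or the full trade-off with length when $s_1\ne s_2$. We control each tail separately; if only their sum is controlled, errors can cancel and the exponents may differ. Our outcomes are categorical. Finally, the construction uses the smoothness index, randomization and deeply nested resampling. It establishes what is attainable, and a cheaper procedure based on a substitution estimator would be valuable.

## Appendix: proofs of the lemmas and theorems

### Proof of Lemma 1

The rescaled cell Gram matrices have eigenvalues bounded away from zero and infinity. Hence $\Pi$ is bounded in the supremum norm. It also reproduces polynomials of degree $\ell$. For functions $f_1,f_2$ with bounded Hölder norms of orders $s_1,s_2\le\ell$, this gives $\|f_j-\Pi f_j\|_\infty=O(h^{s_j})$ and
$$P[f_1(f_2-\Pi f_2)]=P[(f_1-\Pi f_1)(f_2-\Pi f_2)]=O(h^{s_1+s_2}).\tag{A.1}$$

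(a) We have $m_k-m=O(h^s)$ and $m_k-\bar m=O(h^{\min(s,1)})$. By the choice of $N$, the quantities $\phi_N-\phi$, $\nabla\phi_N-\nabla\phi$ and $\partial\phi_N/\partial\bar m$ are all $O(h^{2s})$ at $m_k$.

The function $G=\nabla\phi(m)$ is $s$-smooth. By (A.1),
$$\Psi_k-\Psi=P[G^\top(m_k-m)]+O(h^{2s})=O(h^{2s}).$$

Put $G_k=\Pi\nabla\phi(m_k)$, so that $G_k-G=O(h^s)$. Differentiating the least squares equations in the direction $\delta_o-P$ gives
$$D_k^{(1)}=\phi(m_k)+G_k^\top(z-m_k)-\Psi+O(h^{2s})=D+(G_k-G)^\top(z-m)+O(h^{2s}).$$
Thus $\sigma_k^2-\sigma^2=2P[(G_k-G)^\top v]+O(h^{2s})$, where $v=\operatorname{Cov}(Z\mid W)\,G$ is $s$-smooth. Using (A.1) twice more,
$$\begin{aligned}P[(G_k-G)^\top v]&=P[(\nabla\phi(m_k)-G)^\top\Pi v]+P[(\Pi G-G)^\top v]\\&=P[(m_k-m)^\top\nabla^2\phi(m)v]+O(h^{2s})=O(h^{2s}).\end{aligned}$$

(b) The same bounds hold for the projection $\Pi_1$ in $L^2(\bar g\,dP)$, and $\bar Q_k=\Pi_1\bar Q$. Applying (A.1) under this measure to $1/\bar g$ and $\bar Q$ bounds $\Psi_k-\Psi$. The gradient is
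$$D_k^{(1)}=A\,\Pi_1(1/\bar g)\,(Y-\bar Q_k)+\bar Q_k-\Psi_k,$$
which converges uniformly to $D$. ∎

### Proof of Lemma 2

Let $P\in\mathcal P_p(\epsilon)$. Let $\mathbb B$ be the supremum-norm ball of radius $n^{-\eta}$ about $\mu^p(P)$, within the affine space of arrays of total mass one.

Monomials are linearly independent on the unit cube. Any displacement within $\mathbb B$ can therefore be produced by adding a piecewise polynomial of size $O(n^{-\eta})$ to the density that matches $P$. By (3.1), this changes $\sigma_k^2$ by $O(n^{-\eta})$. For large $n$, it follows that every point of $\mathbb B$ is the moment array of a probability measure, and that
$$\mathcal N(P)\subset\mathcal P_p(\epsilon/2).$$
Part (a) now follows from the definitions.

Suppose $f\prec u_n$ is tame, and let $\Gamma$ be its approximating polynomial, with $K$ and $p$ large. Then $|\Gamma|\le2n^\eta u_n$ on $\mathbb B$. Restrict $\Gamma$ to lines through the center. All norms on univariate polynomials of degree at most $p$ are equivalent, so the $j$th directional derivative at the center is at most $C_pn^{(j+1)\eta}u_n$. Polarization and the finite Taylor expansion of $\Gamma$ give
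$$\sup_{\mathbb B}\|\nabla^j\Gamma\|\le C_p\,n^{(j+1)\eta}u_n.\tag{A.2}$$
The norm here is the multilinear norm induced by the supremum norm, and $C_p$ does not depend on $k$. After one coordinate is eliminated using the mass constraint, (A.2) also bounds the coefficients of $\Gamma$ by a power of $n$. The same is then true of its values at all probability measures.

Each entry of $\mu^p(P_n-P)$ is a sum of independent terms bounded by $k/n$, with total variance $O(\rho^2)$. Bernstein's inequality and a union bound give
$$\Pr{}_P\{|P_n-P|_p>\rho\log n\}\le Ce^{-c\log^2n}.\tag{A.3}$$
Also, $|P_n-P_n'|_p\le\rho^2$.

For small $\eta$, both empirical distributions lie in $\mathcal N(P)$ outside an event whose contribution is smaller than every power of $1/n$. The first two claims of (b) follow from (A.2) with $j=1$. The third follows from (A.2) with $j=2$, because the linear Taylor term of $\Gamma$ has mean zero.

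For (c), apply (A.2) with $\eta/4$ in place of $\eta$. It shows that $f$ varies by $O(n^{-\eta/2})$ on $\mathcal N(P)$. Expand $G_n$ about $f(P)$ to a sufficiently high fixed order, and replace $f$ by its approximating polynomial. ∎

### Proof of Lemma 3

Write $D=D_k^{(1)}(P)$ and $\chi=Pe^{\mathrm itD/\sqrt n}$.

First let $f$ be a monomial in the cell moments, say $f(P_n)=\prod_{j\le N}P_nf_j$. Grouping equal observation indices gives
$$\mathcal E_tf=\sum\frac{n(n-1)\cdots(n-l+1)}{n^N}\;\chi^{n-l}\prod_{i=1}^lP\Big[e^{\mathrm itD/\sqrt n}\prod_{j\in A_i}f_j\Big],\tag{A.4}$$
where the sum is over partitions $\{A_1,\dots,A_l\}$ of $\{1,\dots,N\}$.

The function $D$ is bounded and has variance at least $\epsilon^2$. Hence $|\chi|\le1-ct^2/n$ for $|t|\le\sqrt n/\log n$. If also $|t|\ge\log n$, then (A.4) is at most $n^Ce^{-c\log^2n}$.

Now let $|t|\le\log n$. The entries of $\nabla F(\mu_I)$ are tame by Taylor's theorem. Each $P[D^{j'}\prod_{j\in A_i}f_j]$ is a polynomial in these entries and in cell moments, so it is tame. Truncating the exponential series shows that the bracketed factors in (A.4) are tame, and that $y=n(1-\chi)$ is tame. Moreover, $|y|\le C\log^2n$. The derivatives of $(1-y/n)^{n-l}$ are bounded by one on the disc $|1-y/n|\le1$. Lemma 2(c) shows that $\chi^{n-l}$ is tame, and hence so is (A.4).

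For general $f$, fix $\epsilon$, $K$ and a small $\eta$. Let $\Gamma$ approximate $f$ within $n^{-K}$ on the neighborhood of $P$ of radius $n^{-\eta/2}$. By (A.3), $|\mathcal E_tf-\mathcal E_t\Gamma|\le2n^{-K}$ on the neighborhood of radius $n^{-\eta}$, for all $t$. The polynomial $\Gamma$ has polynomially many monomials, with polynomially bounded coefficients. Both claims therefore follow from the monomial case. ∎

### Proof of Lemma 4

Write $\Psi^*=k^{-1}\sum_I\{F(\mu_I)+G_I\}$, where $G_I=\sum_{j=1}^J(-\mathcal B)^j(F\circ\mu_I)$. By Lemmas 2 and 3, the $G_I$ form a tame family with $G_I\prec\rho^2$. Each depends only on the restriction of its argument to the cell $I$, since $\mathcal B$ preserves this property. The sum defining $\Psi^*$ telescopes under expectation, so
$$E_PT=(-1)^J\sqrt n\,\mathcal B^{J+1}\Psi_k\prec\sqrt n\,\rho^{2J+2}\le\rho^2.\tag{A.5}$$

Put $\nu_I=\mu_I(P_n-P)$. Let $r_I$ be the remainder after expanding $F(\mu_I(P)+\nu_I)$ to second order. Then
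$$T-S-R_2=\frac{\sqrt n}{k}\sum_I\{G_I(P_n)+r_I\}+\frac1{2n^{3/2}}\sum_iD_k^{(2)}(O_i,O_i).\tag{A.6}$$

Replacing one observation affects at most two cells and changes their moments by at most $\rho^2$. The affected $G_I(P_n)$ change by $O_\prec(\rho^4)$, by Lemma 2(b). So do the affected $r_I$, whose gradients are $O(|\nu_I|^2)$. The last term changes by $O(kn^{-3/2})$. Thus (A.6) changes by $O_\prec(\rho^2/\sqrt n)$.

Next, $R_2$ equals $\frac{\sqrt n}{2k}\sum_I\nu_I^\top\nabla^2F(\mu_I(P))\nu_I$ minus the last term of (A.6). It therefore changes by $O_\prec(\rho/\sqrt n)$.

Let $X$ be a symmetric function of the sample, and let $X'$ be its value after the replacement. Burkholder's (1973) inequality, applied to the Doob martingale, gives
$$\|X-EX\|_j\le C_j\sqrt n\,\|X-X'\|_j,\qquad j\ge2.$$
Apply this to $R_2$ and to (A.6), and use (A.5) together with $ES=ER_2=0$. ∎

### Proof of Lemma 5

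Let $X=T-q(P_n)$. Fourier inversion gives
$$\mathcal Cq=E\,\Phi(-X/\tau)=\frac12-\frac1{2\pi}\int_{\mathbb R}\frac{E\sin tX}{t}\,e^{-\tau^2t^2/2}\,dt.\tag{A.7}$$
The range $|t|>\tau^{-1}\log n$ contributes a negligible amount.

Write $X=S+V-q(P)$. By Lemmas 2 and 4, $V\prec\rho$. For $|t|\le\tau^{-1}\log n$ and any fixed $N$,
$$Ee^{\mathrm itX}=e^{-\mathrm itq(P)}\sum_{j<N}\frac{(\mathrm it)^j}{j!}E[V^je^{\mathrm itS}]+O_\prec(n^{-\gamma N}).\tag{A.8}$$
By the formulas for $T$ and $S$, each $V^j$ is a sum of polynomially many products $f_1(P)f_2(P_n)$ of tame functionals. Lemma 3 therefore applies to each term.

Since $\tau^{-1}\log n\le\sqrt n/\log n$ and $N$ is arbitrary, $Ee^{\mathrm itX}$ is negligible for $\log n\le|t|\le\tau^{-1}\log n$. This proves the first claim.

For $|t|\le\log n$, (A.8) and Lemmas 2 and 3 show that $Ee^{\mathrm itX}$ is a tame family. The variable $X$ is bounded by a power of $n$, so the integrand in (A.7) and its derivative in $t$ are too. To any accuracy $n^{-K'}$, the integral over $|t|\le\log n$ is thus a Riemann sum with polynomially many nodes, all at distance at least $n^{-C}$ from zero. Lemma 2(a) completes the proof. ∎

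### Proof of Theorem 4

Write $\sigma=\sigma_k(P)$ and $D=D_k^{(1)}(P)$. The functional $\sigma_k$ is tame, by (3.1) and Lemma 2(c). By Lemma 5 and induction, every $q_j^\pm$ is tame and bounded by a constant.

*Step 1: the linear term.* For $|t|\le\log n$,
$$Ee^{\mathrm itS}=e^{-\sigma^2t^2/2}\Big\{1-\frac{\mathrm it^3PD^3}{6\sqrt n}+O\Big(\frac{t^4+t^6}{n}\Big)\Big\}.$$
Inserting this in the definition of $H$, and using $n^{-1/2}\le\tau$, gives
$$EH(\pm z_*\sigma-S)=\alpha_\pm+O_\prec(\tau),\qquad EH'(\pm z_*\sigma-S)=\frac{\Phi'(z_*)}{\sigma}+O_\prec(\tau).\tag{A.9}$$
The difference $H(z_*\sigma-S)-H(-z_*\sigma-S)$ involves $S$ only through $\cos tS$. The skewness term drops out of it, and
$$E[H(z_*\sigma-S)-H(-z_*\sigma-S)]=1-2\alpha+O_\prec(\tau^2).\tag{A.10}$$

*Step 2: calibration.* Let $q$ and $f$ be real and tame, with $q\mp z_*\sigma_k\prec\tau$ and $f\prec u_n\le1$. By Lemmas 2 and 4,
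$$q(P_n)-T=\pm z_*\sigma-S+O_\prec(\tau),\qquad f(P_n)=f(P)+O_\prec(\rho u_n).$$
Lemma 5, Taylor's theorem and (A.9) then give $\mathcal Cq-\alpha_\pm\prec\tau$ and
$$\mathcal C(q+f)-\mathcal Cq=\frac{\Phi'(z_*)}{\sigma_k}f+O_\prec\big(u_n(\tau+u_n)\big).\tag{A.11}$$
Applying (A.11) to (4.1), induction yields
$$\mathcal Cq_j^\pm-\alpha_\pm\prec\tau^{j+1},\qquad q_j^\pm\mp z_*\sigma_k\prec\tau.$$
In particular, the endpoints are out of order with negligible probability.

Apart from that event, the two probabilities in the theorem equal $1-\mathcal C(q_J^++y)$ and $\mathcal C(q_J^-+y)$. Apply (A.11) with $f=y$ and $u_n=|y|+n^{-K}$, and note that $\tau^J\le n^{-K}$. This proves both coverage statements, because the distributions in the theorem belong to $\mathcal P_p(\epsilon)$ for every $p$.

*Step 3: length.* Write $q_J^\pm=\pm z_*\sigma_k+f^\pm$, with $f^\pm\prec\tau$. By (3.1) and (A.3),
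$$\sigma_k(P_n)-\sigma=R_1+O_\prec(\rho^2),$$
where $R_1\prec\rho$ is a centered sample mean. Lemmas 2, 4 and 5 give
$$\alpha_\pm=EH(\pm z_*\sigma-S)+E\big[(f^\pm(P)\pm z_*R_1-R_2)\,H'(\pm z_*\sigma-S)\big]+O_\prec(\tau^2).\tag{A.12}$$

For $j=1,2$, the variable $R_j$ is the sum of a real degenerate kernel $g_j$ over all $j$-element subsets of the sample. Hence $\|R_j\|_2^2=\binom nj\|g_j\|_2^2$, and
$$E[R_je^{\mathrm itS}]=\binom nj\chi^{n-j}\,E\Big[g_j\prod_{i\le j}\big(e^{\mathrm itD(O_i)/\sqrt n}-1\big)\Big].$$
For $|t|\le\log n$, replace each factor in the product by $\mathrm itD(O_i)/\sqrt n$, and replace $\chi^{n-j}$ by $e^{-\sigma^2t^2/2}$. The error is $O_\prec(n^{-1/2}\rho)$, and the resulting expression is $\mathrm i^j$ times a real number. Therefore
$$E[R_1\cos tS]\prec\rho^2,\qquad E[R_2\sin tS]\prec\rho^2.$$

Now subtract the two equations (A.12). The variable $R_1$ multiplies the sum of the two values of $H'$, which involves $S$ only through $\cos tS$. The variable $R_2$ multiplies their difference, which involves $S$ only through $\sin tS$. Both contributions are $O_\prec(\rho^2)$. By (A.9) and (A.10), it follows that $f^+-f^-\prec\tau^2$.

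Finally, Lemma 2(b) gives
$$E(q_J^+-q_J^-)(P_n)=(q_J^+-q_J^-)(P)+O_\prec(\rho^2)=2z_*\sigma+O_\prec(\tau^2).$$
Since $\tau^2=n^{2\gamma}k/n$, the length statement follows. ∎

### Proof of Lemma 6

The interval covers $\theta$ with probability at least $1-2\alpha-o(1)$. By Markov's and Chebyshev's inequalities, there is a constant $M$ such that the following event has $\mathbb P$-probability at least $c$:
$$0\le U-\theta\le M/\sqrt n,\qquad|\theta-\theta_0|\le\theta_1/2,\qquad|\partial_\theta\log p_\theta|\le M\sqrt n.$$
Here $p_\theta$ is the likelihood of the sample. On this event, Taylor's theorem gives
$$\varpi(t)p_t\ge c\,\varpi(\theta)p_\theta\qquad\text{for every }t\in(U-\beta,U].$$
Integrate this inequality over $t$, and over those values of $\theta$, the sample and the randomization for which the event occurs. For given data, these values of $\theta$ occupy a set of length at most $M/\sqrt n$. We obtain
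$$\frac M{\sqrt n}\,\mathbb P(U-\beta<\theta\le U)\ge c\beta.\qquad∎$$

### Proof of Lemma 7

In this proof, $\tilde O$ hides powers of $\log n$. Let $\bar Z$ be the sample mean, and put
$$\mathcal G=\big\{|\hat\theta-\theta_0|\le\theta_1/2,\ \ |\bar Z-m_{\hat\theta}|\le n^{-1/2}\log^2n\big\}.$$
Outside an event of probability $Ce^{-c\log^2n}$, we have $|\theta-\theta_0|\le\theta_1/4$ and $|\bar Z-m_\theta|\le n^{-1/2}\log n$. The estimator $\hat\theta$ minimizes the Kullback–Leibler divergence from $\bar Z$ to $m_t$, which is comparable to $|\bar Z-m_t|^2$. Also, $|m_t-m_{t'}|\ge c|t-t'|$ because $\phi(m_t)=t$. These facts give the bound on $\mathbb P(\mathcal G^c)$.

*The posterior.* Work on $\mathcal G$, and put $x=\sqrt n(t-\hat\theta)/\hat\sigma$. The same facts show that the log-posterior at $t$, minus its value at $\hat\theta$, is at most $-cx^2$ for $|x|>\log^3n$. For $|x|\le\log^3n$, Taylor's theorem shows that it equals
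$$-x^2/2+\epsilon_1x+\epsilon_2x^2+\epsilon_3x^3+\tilde O(1/n),$$
where each $\epsilon_j$ is $\tilde O(n^{-1/2})$ and
$$\epsilon_2=\tfrac12\hat\sigma^2(\bar Z-m_{\hat\theta})^\top\,\partial_t^2\log m_t\big|_{t=\hat\theta}.$$
Uniformly in $x$, the posterior density is therefore
$$f(x)=\Phi'(x)\{1+\epsilon_1x+\epsilon_2(x^2-1)+\epsilon_3x^3\}+\tilde O(1/n).\tag{A.13}$$
In particular, it is bounded. Its mean is $\tilde O(n^{-1/2})$ and its second moment is bounded. Hence the posterior mean $\hat r$ of $\hat\sigma/\sigma_\theta$ is $1+\tilde O(1/n)$.

The score equation is $\nabla\phi(m_{\hat\theta})^\top(\bar Z-m_{\hat\theta})=0$, so $\hat\theta=\phi(\bar Z)+\tilde O(1/n)$. Outside the exceptional event above, it follows that $\epsilon_2=v_\theta^\top(\bar Z-m_\theta)+\tilde O(1/n)$ for a bounded vector $v_\theta$ depending only on $\theta$. Thus
$$\mathbb E[\epsilon_21_{\mathcal G}]=\tilde O(1/n).\tag{A.14}$$

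*The Bayes risk.* Put $\lambda=1/\Phi'(z_*)$. Take the expectation of $\sqrt n(U-L)/\sigma_\theta-\lambda1\{L\le\theta\le U\}$, and condition on the data. This gives
$$2z_*(1+\bar\Delta)-\lambda(1-\bar t^--\bar t^+)\ge\mathbb E\Big[1_{\mathcal G}\int_{\tilde L}^{\tilde U}(\hat r-\lambda f)\,dx\Big]-\lambda\mathbb P(\mathcal G^c).\tag{A.15}$$
If $[\tilde L,\tilde U]$ is replaced by $[-z_*,z_*]$, then (A.13) and (A.14) show that the right side equals $2z_*-\lambda(1-2\alpha)+\tilde O(1/n)$.

It remains to bound the effect of this replacement. The function $g=1-\lambda\Phi'$ is negative inside $[-z_*,z_*]$ and positive outside, with $|g(x)|\ge c\min\{1,\big||x|-z_*\big|\}$. Moreover, $|\hat r-\lambda f-g|\le e_n$ for some $e_n=\tilde O(n^{-1/2})$. Let $A$ be the symmetric difference of the two intervals. Then
$$\Big(\int_{\tilde L}^{\tilde U}-\int_{-z_*}^{z_*}\Big)(\hat r-\lambda f)\ \ge\ \int_A(|g|-e_n)\ \ge\ \frac12\int_A|g|-Ce_n^2\ \ge\ c\min(1,|A|)^2-Ce_n^2.$$
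Since $|A|\ge\min\{2z_*,\,|\tilde L+z_*|+|\tilde U-z_*|\}$, substitution in (A.15) proves (5.1). ∎

### Proof of Theorem 1

**Attainability.** Under (2.1), choose $\kappa$ with $(a+\tfrac12)\frac d{2s}<\kappa<1-b$. Take $K\ge\max(a,1)$, and take $\gamma$ small enough that $\gamma<a$ and $4\gamma<1-b-\kappa$. Apply Theorem 4 to (3.2) with $y=\sqrt n(\Psi-\Psi_k)$. By Lemma 1, $y=O(n^{-a})$. Hence $\delta_n=O(n^{-a})$ and
$$\Delta_n=O(h^{2s}+n^{3\gamma}k/n)=O(n^{-b}).$$

**Impossibility.** Suppose $(a,b)$ is attained although (2.1) is strictly reversed. Decreasing $b$ if necessary, we may assume $b<1$. Choose $a'\in(a/2,a)$ and $\kappa$ with
$$1-b<\kappa<(a'+\tfrac12)\frac d{2s}.$$
Here $\kappa$ may exceed one. Take $k\asymp n^\kappa$ cubes, and put
$$y=n^{-a'},\qquad v^2=y/\sqrt n,\qquad \varrho=y\sqrt{n/k}.$$
Then $vh^{-s}\to0$. Also $\varrho\to0$, because $1-\kappa<b\le a<2a'$.

*Step 1: the perturbation.* Use the submodel of Section 5.2. Changing the signs of $\phi$ and of the interval if necessary, assume $e^\top\nabla^2\phi(m_\theta)e\ge c$ along the submodel.

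Let $\zeta$ be smooth, compactly supported in $(0,1)^d$, odd under $x_1\mapsto1-x_1$, and such that $\int\zeta^2=1$. For signs $\omega=(\omega_I)$, put $\zeta_\omega(w)=\omega_I\zeta(x(w))$ on $I$. Let $P_{\theta,\omega}$ have uniform $W$ and
$$m=m_\theta+v\zeta_\omega e.$$
This distribution lies in $\mathcal M_s$ for large $n$. By oddness, its target value $\vartheta=\int\phi(m_\theta+v\zeta e)\,dx$ does not depend on $\omega$. Taylor's theorem gives $\vartheta-\theta\ge cv^2$ and $d\vartheta/d\theta=1+o(1)$.

The likelihood ratio of the uniform mixture over $\omega$, relative to $P_\theta^n$, is
$$\Lambda=2^{-k}\sum_\omega\prod_{i=1}^n\{1+v\zeta_\omega(W_i)\varsigma_i\},\qquad\varsigma_i=\frac{e^\top Z_i}{m_\theta^\top Z_i}.$$
Let $\mathcal F$ be generated by $\theta,Z_1,\dots,Z_n$. Integrating out the $W_i$ gives $\mathbb E[\Lambda\mid\mathcal F]=1$ and
$$\mathbb E[\Lambda^2\mid\mathcal F]=4^{-k}\sum_{\omega,\omega'}\prod_i\Big(1+\frac{v^2\varsigma_i^2}{k}\sum_I\omega_I\omega_I'\Big)\le\exp(Cn^2v^4/k).$$
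Since $n^2v^4/k=\varrho^2$, we obtain
$$\mathbb E[(\Lambda-1)^2\mid\mathcal F]\le C\varrho^2.\tag{A.16}$$

*Step 2: comparing tail probabilities.* Put $R=\mathbb E[(\Lambda-1)1\{U<\vartheta\}]$. Let $\tilde t^+$ be the average of $t^+(P_{\theta,\omega})$ over $\theta$ and $\omega$. Then
$$\tilde t^+=\bar t^++\mathbb P(\theta\le U<\vartheta)+R.$$
By Lemma 6,
$$cy\le\tilde t^+-\bar t^++|R|.\tag{A.17}$$
The difference $\tilde t^+-\bar t^+$ is at most $2\delta_n=o(y)$. It therefore suffices to prove that $R=o(y)$.

If $b=0$, then $\kappa>1$, and (A.16) gives $|R|\le C\varrho=o(y)$.

*Step 3: using efficiency when $b>0$.* Lemma 7 gives $\mathbb E\,\Xi^2\le Cn^{-b}$. The endpoint $U^*=\hat\theta+z_*\hat\sigma/\sqrt n$ is $\mathcal F$-measurable, so
$$\mathbb E[(\Lambda-1)1\{U^*<\vartheta\}]=0.$$
Put $X=\sqrt n\,|\vartheta-U^*|/\hat\sigma$. The indicators of $U<\vartheta$ and $U^*<\vartheta$ can differ only if $X\le|\tilde U-z_*|$. Hence
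$$|R|\le\mathbb E\big[|\Lambda-1|\,1\{X\le|\tilde U-z_*|\}\big].$$

The variable $X$ is $\mathcal F$-measurable. By Lemma 7, its conditional density given the data is bounded on $\mathcal G$. For $x=1,\frac12,\frac14,\dots$, the Cauchy–Schwarz inequality bounds the contribution of $\mathcal G\cap\{x/2<X\le x\}$ by
$$\mathbb E\big[(\Lambda-1)^2;\ \mathcal G,\ X\le x\big]^{1/2}\;\mathbb P\big(\mathcal G,\ X\le x,\ \Xi\ge x/2\big)^{1/2}.$$
Condition on $\mathcal F$ in the first factor, and on the data and randomization in the second. The product is at most
$$C(\varrho^2x)^{1/2}\,\{x\,\mathbb P(\Xi\ge x/2)\}^{1/2}\le C\varrho\min(x,n^{-b/2}).$$

If $1<X\le|\tilde U-z_*|$, then $\Xi=1$. This event and $\mathcal G^c$ together contribute $O(\varrho n^{-b/2})$. Summing over $x$ gives
$$|R|\le C\varrho\,n^{-b/2}\log n\le Cy\,n^{(1-\kappa-b)/2}\log n=o(y).$$
This contradicts (A.17). The argument applies equally along any subsequence of sample sizes. ∎

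### Proof of Theorem 2

Let $b_*=(4s-d)/(4s+2d)$. This is the solution of $b+\frac12=\frac{2s}d(1-b)$.

For the upper bound, apply Theorem 4 with $\kappa=1-b_*$, $K=1$ and $\gamma<b_*/4$. By Lemma 1, $\sqrt n\,|\Psi-\Psi_k|=O(n^{-b_*})$. Move each endpoint outward by $n^{\gamma-b_*-1/2}$. For large $n$, each tail probability is then at most
$$\alpha-cn^{\gamma-b_*}+O(1/n)\le\alpha.$$
The excess length is $O(n^{3\gamma-b_*})$, and $\gamma$ is arbitrarily small.

For the lower bound, fix $b\in(b_*,1)$. Suppose that honest intervals satisfy $\Delta_n\le n^{-b}$ along a subsequence. Since $\bar t^\pm\le\alpha$, inequality (5.1) yields both
$$\mathbb E\,\Xi^2\le Cn^{-b}\qquad\text{and}\qquad\bar t^+\ge\alpha-Cn^{-b}.$$
Repeat the impossibility proof of Theorem 1 with $a=b$. Honesty gives $\tilde t^+\le\alpha$, so again $\tilde t^+-\bar t^+\le Cn^{-b}=o(y)$. Step 3 gives $R=o(y)$, contradicting (A.17). Hence $\Delta_n^*\ge n^{-b}$ for all large $n$. ∎

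### Proof of Theorem 3

(a) Apply Theorem 4 to (3.3), with $(a+\frac12)d/(s_1+s_2)<\kappa<1$, $K\ge\max(a,1)$ and $\gamma$ small. The claim follows from Lemma 1(b).

(b) Suppose such intervals exist. Choose $s_j'>s_j$ with
$$\tfrac12<(s_1'+s_2')/d<a+\tfrac12.$$
Take $k\asymp n\log n$ and $v_j=h^{s_j'}$. Then $\sqrt n\,v_1v_2$ tends to zero more slowly than $n^{-a}$.

Use the prior of Section 5.1 with $\theta_0=1/2$, and the functions $\zeta_\omega$ above. Let $P^1_{\theta,\omega}$ have uniform $W$ and
$$\bar g=\tfrac12(1+v_1\zeta_\omega),\qquad\bar Q=\theta-\frac{v_2\zeta_\omega}{1+v_1\zeta_\omega}.$$
Define $P^0_{\theta,\omega}$ in the same way, with the smaller of $v_1,v_2$ replaced by zero. Both lie in the model when $\theta_1$ is small and $n$ is large. Their target values are $\theta+\beta$ and $\theta$ respectively, where
$$\beta=-v_2\int\frac{\zeta}{1+v_1\zeta}\,dx=v_1v_2\{1+o(1)\}.$$

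We now compare the two mixtures over $\omega$. Under $P^1_{\theta,\omega}$, the conditional probability vector is
$$\tfrac12\big(1-v_1\zeta_\omega,\ \ (1-\theta)(1+v_1\zeta_\omega)+v_2\zeta_\omega,\ \ \theta(1+v_1\zeta_\omega)-v_2\zeta_\omega\big).$$
Relative to the unperturbed law, the density of $P^j_{\theta,\omega}$ on a cell $I$ is thus $1+\omega_Ig_j$, where
$$|g_j|\le C\max(v_1,v_2),\qquad|g_1-g_0|\le C\min(v_1,v_2).$$

The cell labels of the observations have the same law under both mixtures. Given these labels, different cells are independent. In a cell with $N$ observations, the mixture densities are
$$\Lambda_j=\frac12\sum_\pm\prod_{i\le N}\{1\pm g_j(O_i)\}.$$
Terms of odd degree cancel, so $|\Lambda_1-\Lambda_0|\le C^Nv_1v_2\,1\{N\ge2\}$. Also, $\Lambda_0\ge2^{-N}$.

Bound the Kullback–Leibler divergence in each cell by the chi-square divergence. Since $N$ is binomial with parameters $n$ and $1/k$, the divergence between the full mixtures is at most
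$$k\,v_1^2v_2^2\sum_{N\ge2}\frac{(Cn/k)^N}{N!}\le\frac{Cn^2v_1^2v_2^2}{k}.$$
By Pinsker's inequality, their total variation distance is $O(nv_1v_2/\sqrt k)=o(\sqrt n\,\beta)$, uniformly in $\theta$.

Apply Lemma 6 to $\theta\mapsto P^0_{\theta,\omega}$ for each $\omega$, and average. The average of $t^+(P^1_{\theta,\omega})$ then exceeds the average of $t^+(P^0_{\theta,\omega})$ by at least $c\sqrt n\,\beta-o(\sqrt n\,\beta)$. This difference is at most $2\delta_n$. Hence $\delta_n\ge c\sqrt n\,v_1v_2$, which contradicts $\delta_n=O(n^{-a})$. ∎
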